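# Efficient Approximation with Neural Networks: Roots, Maxima and Integrals in Constant Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that sigmoidal circuits of constant depth solve polynomial equations of arbitrary degree. The coefficients of a monic polynomial of degree $n$ are given as analog inputs from a bounded range. Circuits of size $\mathrm{poly}(n,s)$, with weights of $\mathrm{poly}(n,s)$ bits, then approximate all roots with error $2^{-s}$, whatever their multiplicities and distances. If all roots are real, they are returned in increasing order. Complex roots cannot be selected continuously, and are returned as $n^3$ scored lists of which the best is correct.

For binary input, the construction places root finding for polynomials of unbounded degree in uniform $TC^0$. For analog input it yields a closure theorem: constant-depth sigmoidal circuits with weights of polynomially many bits can be maximized or integrated over any fixed number of their inputs, in constant depth, in polynomial size and with error $2^{-s}$. The analog results hold for every gate function that is equivalent to splines.

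## 1 Introduction

We study the approximation of implicitly defined functions by feedforward neural networks. We use the model of (DasGupta and Schnitger, 1993), which we recall first.

**Definition 1.1** Let $\Gamma$ be a class of real functions of one variable.

**(a)** A *$\Gamma$-circuit* $C$ is a directed acyclic graph whose sources hold inputs from $[-1,1]$. Every other vertex forms an affine combination of the values of its predecessors. Unless it is an output, it then applies a gate function from $\Gamma$. We write $F_C$ for the function computed. The *size* of $C$ counts the vertices other than sources, and its *depth* is the length of a longest path.

**(b)** A rational number has *logarithmic size* at most $s$ if its numerator and denominator are at most $2^s$ in absolute value. The circuit has *complexity* at most $s$ if

- its size and its number of inputs are at most $s$,
- its weights and thresholds are rational, of logarithmic size at most $s$, and
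- every gate produces values in $[-2^s,2^s]$ and has Lipschitz constant at most $2^s$ within distance 1 of the arguments it receives.

**(c)** In a *spline circuit* every gate function is continuous and consists of two polynomial pieces. For complexity $s$ we also require that the pieces have degree at most $s$ and rational coefficients of logarithmic size at most $s$.

**Definition 1.2** We write *splines* $\le\Gamma$ if there is a constant $c$ such that every spline circuit of depth $d$ and complexity $s$ is approximated uniformly, with error $2^{-s}$, by a $\Gamma$-circuit of depth $c(d+1)$ and complexity $(s+1)^c$. If the converse simulation holds as well, then $\Gamma$ is *equivalent to splines*.

**Fact 1.1** (DasGupta and Schnitger, 1993, Theorem 1.1) *The standard sigmoid $1/(1+e^{-x})$, the exponential function, the logarithm and the non-polynomial rational functions are each equivalent to splines.*

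So these gate functions all define the same class of efficiently approximable functions. The class contains what can be written down by a stable explicit formula of bounded depth. But many functions of interest are solutions of equations, optimal values or integrals. They are usually computed by an iteration, whose depth grows with the accuracy, or on a grid, which may need exponentially many points. This leads to our question.

> Can circuits of constant depth and polynomial size solve equations, maximize and integrate with error $2^{-s}$?

The central case is the general polynomial equation.

**Definition 1.3** Let $\mathcal P_n$ be the set of monic complex polynomials of degree $n$ whose coefficients have real and imaginary parts in $[-1,1]$. A circuit receives $p\in\mathcal P_n$ as these $2n$ real numbers. A list $(Z_1,\dots,Z_n)$ is *$\varepsilon$-correct* for $p$ if the roots of $p$, repeated according to multiplicity, can be numbered so that $|Z_k-z_k|\le\varepsilon$ for all $k$.

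Our main result is the following.

**Theorem 1.1** *Assume that splines $\le\Gamma$. There is a constant $c$, depending only on $\Gamma$, such that for all $n\ge2$ and $s\ge1$ there are $\Gamma$-circuits of depth $c$ and complexity $(n+s)^c$ which output, for every $p\in\mathcal P_n$,*

**(a)** *$n^3$ lists with one score each, such that every list of maximal score is $2^{-s}$-correct for $p$,*

**(b)** *the real parts of the roots of $p$ in increasing order, and their absolute values in increasing order, with error at most $2^{-s}$.*

In particular, part (b) finds all roots whenever they are real. One list cannot suffice in part (a), since circuits are continuous and $z^2-a$ has no continuous root on $|a|=1$; see (Smale, 1987). The same construction works for binary input.

**Theorem 1.2** *Let a polynomial of arbitrary positive degree be given by the list of all its coefficients, which are Gaussian integers in binary, and let $s$ be given in unary. Then a $2^{-s}$-correct list of its roots can be computed in uniform $TC^0$, that is, by DLOGTIME-uniform threshold circuits of constant depth and polynomial size.*

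Thus roots can also be found in logarithmic space. The bound is best possible, because degree one already contains integer division, which is complete for uniform $TC^0$ (Hesse et al., 2002).

Theorem 1.1 lets us eliminate real variables from an arbitrary constant-depth network. The number of remaining variables is unrestricted.

**Theorem 1.3** *Let $\Gamma$ be equivalent to splines, and fix $d$ and $k$. There is a constant $c$ with the following property. Let $C$ be a $\Gamma$-circuit of depth $d$ and complexity $s$ with inputs $x\in[-1,1]^n$ and $y\in[-1,1]^k$. Then each of the functions*
$$\max_{y}F_C(x,y),\qquad \min_y F_C(x,y),\qquad \int_{[-1,1]^k}F_C(x,y)\,dy$$
*is approximated over $[-1,1]^n$, with error $2^{-s}$, by a $\Gamma$-circuit of depth $c$ and complexity $(s+1)^c$. The same holds if the operation is chosen separately for each of $y_1,\dots,y_k$.*

Unless $NP\subseteq P/\mathrm{poly}$, we can neither let $d$ or $k$ grow freely nor add *sine* gates to the spline gates (Remark 4.1).

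Root finding was placed in $NC$ for real roots in (Ben-Or et al., 1988) and in general in (Neff, 1994), with parallel time $O(\log^3)$ in the input length and precision; see also (Pan, 1996). These algorithms split the polynomial into factors and recurse, so their depth grows with the degree. Jeřábek (2012) proved Theorem 1.2 for polynomials of *constant* degree. For neural networks, root finding has been treated by emulating an iteration, at a depth that grows with the accuracy (Kratsios et al., 2026). To our knowledge, no constant bound on the depth was known for unbounded degree in either model.

The closest work in method is (Andrews and Wigderson, 2024). It computes resultants and other *symmetric* functions of the roots by arithmetic circuits of constant depth, and our Lemma 2.1 is taken from there. The power series of a root around a *given* simple root also has such circuits (Bhattacharjee et al., 2025). Related recent work places Hilbert's Nullstellensatz (Andrews et al., 2026) and the existential theory of the reals (Meiburg, 2026) in the counting hierarchy. We do not use these last three results.

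The difficulty is that roots may form clusters within clusters, and each level appears to need a new round of computation. We avoid locating the clusters. Newman's rational approximation of the binary threshold (Newman, 1964) works on exponentially many scales at once. Such approximations are commonly used to split a spectrum along a fixed line (Nakatsukasa and Freund, 2016). We apply one to the *differences* of the unknown roots instead, and sort the roots by counting comparisons, as in (Muller and Preparata, 1975). "The $k$-th root" then becomes a symmetric rational expression, which can be evaluated from the coefficients.

Section 2 collects the operations available in constant depth. Theorems 1.1 and 1.2 are proved in section 3 and Theorem 1.3 in section 4. Section 5 lists open problems.

## 2 Operations of constant depth

We call a family of circuits *efficient* if its depth is bounded by a constant, while its size, its number of inputs, its degrees and the logarithmic sizes of its constants are polynomial in the parameters at hand. We write *poly* for any such polynomial bound.

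### 2.1 Spline circuits

**Remark 2.1** Let an efficient spline circuit receive inputs of absolute value at most $2^{poly}$. One layer turns a bound $2^b$ on the values into a bound $2^{(b+1)\cdot poly}$ on the next values and slopes. So all values and all Lipschitz constants are at most $2^{poly}$, and the circuit has polynomial complexity. By Definition 1.2 it therefore suffices to construct efficient spline circuits.

Spline circuits compute $v_+=\max(v,0)$ exactly. Hence they can clip a number to an interval. They also compute the product $vw=((v+w)^2-(v-w)^2)/4$ exactly.

**Proposition 2.1** *Efficient spline circuits approximate the following with error $2^{-s}$:*

**(a)** *$1/v$ over $[1,2^s]$ and $\sqrt v$ over $[0,2^s]$,*

**(b)** *the maximum of $v_1,\dots,v_m\in[-2^s,2^s]$,*

**(c)** *the $k$-th smallest of these numbers.*

**Proof.** **(a)** is contained in Proposition 2.2 of (DasGupta and Schnitger, 1993).

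**(b)** Set $T=2^{s+1}$ and $\mu_j=(1-T\sum_l(v_l-v_j)_+)_+$. A largest $v_j$ has $\mu_j=1$. If $\mu_j>0$, then $v_j$ is within $1/T$ of the maximum. So $\sum_j\mu_jv_j/\sum_j\mu_j$ is within $1/T$ of the maximum. The denominator is at least 1, and we divide with (a), using a larger $s$.

**(c)** Let $v^*$ be the $k$-th smallest number. Set
$$c_j=\sum_l\min\{1,\;T(v_j-v_l)_+\},\qquad v_j'=v_j-T\,(c_j-k+1)_+ .$$
If $v_j=v^*$, then $c_j\le k-1$ and $v_j'=v^*$. If $v_j\ge v^*+1/T$, then $c_j\ge k$ and $v_j'\le-2^s\le v^*$. In all other cases $v_j'\le v_j<v^*+1/T$. Thus $\max_jv_j'$ is within $1/T$ of $v^*$, and we apply (b) with a larger $s$. □

### 2.2 Symmetric functions of the roots

**Definition 2.1** A *power circuit* computes with complex numbers. Its vertices form affine combinations with Gaussian rational coefficients, and its gate functions are the powers $v\mapsto v^k$.

Power circuits multiply two numbers by the formula above. We write $[t^m]\,h$ for the coefficient of $t^m$ in $h$.

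**Proposition 2.2** **(a)** *The real and imaginary parts of the outputs of an efficient power circuit are computed exactly by an efficient spline circuit.*

**(b)** *If an efficient power circuit computes $h(a,t)$, then an efficient power circuit computes all coefficients $[t^m]\,h$ from $a$.*

**Proof.** **(a)** Let $\ell_0,\dots,\ell_k$ be the Lagrange polynomials for the nodes $0,\dots,k$. Interpolating $t\mapsto(v+tw)^k$ gives
$$(v+\mathrm i w)^k=\sum_{j=0}^k\ell_j(\mathrm i)\,(v+jw)^k .$$
For real $v$ and $w$, the right side involves only powers of real numbers.

**(b)** The degree $D$ of $h$ is polynomially bounded. Each coefficient is a fixed linear combination of $h(a,0),\dots,h(a,D)$.

In both parts the new constants have polynomial logarithmic size. □

Let $p=\prod_{j=1}^n(z-z_j)$ and let $f,g$ be polynomials. We set
$$\pi_m=\sum_jz_j^m,\qquad N_p(g)=\prod_jg(z_j),\qquad N_p(f,g)=\sum_jf(z_j)\prod_{l\ne j}g(z_l).$$
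If $N_p(g)\neq0$, then
$$\sum_j\frac{f(z_j)}{g(z_j)}=\frac{N_p(f,g)}{N_p(g)}.\tag{1}$$
The next lemma is from (Andrews and Wigderson, 2024). We include the proof, since we need its constants to be small and explicit.

**Lemma 2.1** *Power circuits that are efficient in $n$ and $D$ compute*

**(a)** *$\pi_1,\dots,\pi_D$ from the coefficients of $p$,*

**(b)** *the coefficients of $p$ from $\pi_1,\dots,\pi_n$, and hence also from $z_1,\dots,z_n$ (in particular the product of $n$ numbers),*

**(c)** *$N_p(g)$ and $N_p(f,g)$ from the coefficients of $p$, $f$ and $g$, where $f$ and $g$ have degree at most $D$.*

**Proof.** The polynomial $\tilde p(t)=\prod_j(1-z_jt)$ has the coefficients of $p$ in reverse order. As formal power series, $-\ln\tilde p(t)=\sum_{m\ge1}\pi_mt^m/m$. Expanding the logarithm and the exponential function, we get
$$\pi_m=m\,[t^m]\sum_{k=1}^m\frac{(1-\tilde p(t))^k}{k},\qquad
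\tilde p(t)\equiv\sum_{k=0}^n\frac1{k!}\Big(-\sum_{m=1}^n\frac{\pi_mt^m}{m}\Big)^k \pmod{t^{n+1}}.$$
Parts (a) and (b) follow with Proposition 2.2 (b).

For (c), the power sums of the numbers $g(z_j)$ are
$$\sum_jg(z_j)^k=\sum_{m=0}^{kD}\pi_m\cdot[z^m]\,g(z)^k\qquad(1\le k\le n).$$
We compute them with (a) and obtain $N_p(g)$ with (b). Finally, $N_p(f,g)=[t^1]\,N_p(g+tf)$. □

## 3 Approximating roots

### 3.1 Rational formulas for the roots

We need Newman's approximation of the binary threshold in a double sector of the complex plane. We use powers of two as nodes, as in (Beigel et al., 1995).

**Lemma 3.1** *Let $K\ge2$ and $\kappa,\lambda\ge1$ be integers. Set*
$$H(\zeta)=\prod_{k=0}^{K-1}(2^k+\zeta)^{2\kappa\lambda},\qquad B(\zeta)=H(\zeta)+H(-\zeta),\qquad\theta=H/B .$$

**(a)** *For real $\zeta$ we have $B(\zeta)\ge1$ and $0\le\theta(\zeta)\le1$. Moreover $\theta(0)=\frac12$.*

**(b)** *Let $\zeta$ be complex with $1\le|\zeta|<2^K$ and $|\mathrm{Re}\,\zeta|\ge|\zeta|/\kappa$. Then $|B(\zeta)|\ge1$. If $\mathrm{Re}\,\zeta>0$, then $|\theta(\zeta)-1|\le2^{1-\lambda}$, and otherwise $|\theta(\zeta)|\le2^{1-\lambda}$.*

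**Proof.** For $\mathrm{Re}\,\zeta\ge0$ we have $|2^k+\zeta|\ge2^k$, and so $|H(\zeta)|\ge2$. Since $H\ge0$ on the real line, (a) follows.

In (b) we may assume $\mathrm{Re}\,\zeta>0$, because $B$ is even and $\theta(-\zeta)=1-\theta(\zeta)$. For every $a>0$,
$$\Big|\frac{a-\zeta}{a+\zeta}\Big|^2=1-\frac{4a\,\mathrm{Re}\,\zeta}{|a+\zeta|^2}\le1-\frac1\kappa\cdot\frac{4a|\zeta|}{(a+|\zeta|)^2}.$$
This is always at most 1. For the node $a=2^k$ with $a\le|\zeta|<2a$ it is at most $1-\frac{8}{9\kappa}$. Hence
$$|H(-\zeta)/H(\zeta)|\le e^{-8\lambda/9}\le2^{-\lambda}.$$
Both $|B(\zeta)|\ge|H(\zeta)|/2\ge1$ and the bound on $\theta$ follow. □

We also use the continuity of roots in the following form (Ostrowski, 1966, Appendix A).

**Fact 3.1** *Let $p$ and $q$ be monic of degree $n$, with coefficients of absolute value at most 2. If corresponding coefficients differ by at most $\varepsilon$, then the roots of $q$ form an $8n\varepsilon^{1/n}$-correct list for $p$.*

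By Cauchy's bound, the roots of such polynomials have absolute value less than 3. The following theorem is the core of the paper.

**Theorem 3.1** *For $n\ge2$ and $s\ge1$ there are polynomials $Q_I,P_{I,1},\dots,P_{I,n}$ in the coefficients of $p$, where $I$ ranges over $n^3$ indices, with the following properties.*

**(a)** *They are computed by an efficient power circuit.*

**(b)** *For every $p\in\mathcal P_n$ there is an index $I$ such that $|Q_I|\ge1$ and the list $(P_{I,1}/Q_I,\dots,P_{I,n}/Q_I)$ is $2^{-s}$-correct for $p$.*

**Proof.** We set
$$\eta=2^{-n(s+n+5)},\qquad\delta=\eta^n\,8^{-n^2},\qquad\kappa=(n^2+1)(2n^2+3),\qquad\lambda=s+n^2+4 .$$
Let $K$ be the least integer with $2^K>6(n^2+1)/\delta$. The functions $H,B,\theta$ of Lemma 3.1 then have degree $\mathrm{poly}(n,s)$.

The indices are the pairs $I=(t,u)$ of integers with $1\le t\le n$ and $1\le u\le n^2$. With $I$ we associate
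$$q=p-t\eta\qquad\text{and}\qquad\omega=(1+\mathrm iu)/\delta .$$
Let $w_1,\dots,w_n$ be the roots of $q$. They satisfy $|w_j|<3$. Since $8n(n\eta)^{1/n}\le2^{-s-1}$, they form a $2^{-s-1}$-correct list for $p$ by Fact 3.1.

**Claim 1** *For every $p\in\mathcal P_n$ there is an index $I$ such that all numbers $\omega(w_j-w_l)$ with $j\ne l$ satisfy the hypothesis of Lemma 3.1 (b).*

We first choose $t$. Let $\xi_1,\dots,\xi_{n-1}$ be the roots of $p'$. Each value $p(\xi_\nu)$ has distance less than $\eta/2$ from at most one of the numbers $t\eta$. So some $t\le n$ gives $|q(\xi_\nu)|\ge\eta/2$ for all $\nu$. As $q'=p'$,
$$\prod_{j\ne l}|w_j-w_l|=\prod_j|q'(w_j)|=n^n\prod_\nu|q(\xi_\nu)|\ge\eta^n .$$
The left side has fewer than $n^2$ factors, each less than 6. Hence every factor is at least $\delta$. It follows that $1\le|\omega(w_j-w_l)|<2^K$ for every $u$.

Next we choose $u$. For a difference $w=w_j-w_l$ put
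$$X=\mathrm{Re}\,((1+\mathrm iu)w)=\mathrm{Re}\,w-u\,\mathrm{Im}\,w .$$
At most one integer $u$ gives $|X|<|\mathrm{Im}\,w|/2$. There are fewer than $n^2$ differences, so some $u\le n^2$ gives $|\mathrm{Im}\,w|\le2|X|$ for all of them. Then $|\mathrm{Re}\,w|\le(2u+1)|X|$, and therefore
$$|(1+\mathrm iu)w|\le(u+1)(2u+3)|X|\le\kappa|X| .$$
This proves the claim.

We now define the formulas. Let $\Lambda_k(y)=\prod_{l\ne k}\frac{y-l}{k-l}$ be the Lagrange polynomials for the nodes $1,\dots,n$. Set
$$\rho(z)=\frac12+\sum_{l=1}^n\theta\big(\omega(z-w_l)\big),\qquad Z_k=\sum_{j=1}^nw_j\,\Lambda_k\big(\rho(w_j)\big).\tag{2}$$
The function $\rho$ determines the rank of a root, and $Z_k$ selects the root of rank $k$. Neither depends on how the roots are numbered.

*Accuracy.* Let $I$ be as in Claim 1, and number the roots so that $\mathrm{Re}(\omega w_1)<\dots<\mathrm{Re}(\omega w_n)$. In the sum for $\rho(w_j)$ the term $l=j$ equals $\frac12$. The $j-1$ terms with $l<j$ are within $2^{1-\lambda}$ of 1, and the others are within $2^{1-\lambda}$ of 0. Thus
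$$|\rho(w_j)-j|\le n\,2^{1-\lambda}\le 1 .$$
On the disc $|y-j|\le1$ we have $|y-l|\le n$ for all $l$, and so $|\Lambda_k'(y)|\le n^{n-1}$. Since $\sum_jw_j\Lambda_k(j)=w_k$, we obtain
$$|Z_k-w_k|\le n\cdot3\cdot n^{n-1}\cdot n\,2^{1-\lambda}=6\,n^{n+1}2^{-\lambda}\le2^{-s-1}.$$
Here we used $n\le2^{n-1}$. So $(Z_1,\dots,Z_n)$ is $2^{-s}$-correct for $p$.

*Computation.* We apply Lemma 2.1 (c) twice. First regard $f_z(w)=H(\omega(z-w))$ and $g_z(w)=B(\omega(z-w))$ as polynomials in $w$, and set
$$V(z)=N_q(g_z),\qquad U(z)=\tfrac12N_q(g_z)+N_q(f_z,g_z).$$
Then $\rho=U/V$ by (1). An efficient power circuit computes $U(z)$ and $V(z)$ from $z$ and the coefficients of $p$.

Now write $\Lambda_k(y)=\sum_{e=0}^{n-1}c_{k,e}\,y^e$ and set
$$f_k^*(z)=z\sum_{e=0}^{n-1}c_{k,e}\,U(z)^eV(z)^{n-1-e},\qquad g^*(z)=V(z)^{n-1}.$$
Thus $f_k^*(z)/g^*(z)=z\,\Lambda_k(\rho(z))$. Proposition 2.2 (b) supplies the coefficients of $f_k^*$ and $g^*$. We define
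$$P_{I,k}=N_q(f_k^*,g^*),\qquad Q_I=N_q(g^*)=\prod_{j,l}B\big(\omega(w_j-w_l)\big)^{n-1}.$$
These polynomials satisfy (a). For the index of Claim 1, Lemma 3.1 gives $|Q_I|\ge1$, and (1) gives $P_{I,k}/Q_I=Z_k$. This proves (b). □

**Remark 3.1** For $q=z^2-w^2$, formula (2) reads
$$Z_2=w\cdot\frac{H(2\omega w)-H(-2\omega w)}{H(2\omega w)+H(-2\omega w)} .$$
For real $w$ and positive $\omega$ this is Newman's approximation of $|w|$, up to the choice of nodes. So Theorem 3.1 carries his construction from the square root to the general equation of degree $n$.

### 3.2 Analog input

It remains to recognize a correct list. We do this by multiplying it out.

**Proposition 3.1** **(a)** *An efficient spline circuit computes $n^3$ lists and scores $\mu_I\in[0,2]$ such that, for every $p\in\mathcal P_n$, some score is at least 1 and every list with positive score is $2^{-s}$-correct.*

**(b)** *An efficient spline circuit approximates, with error $2^{-s}$, the sorted real parts and the sorted absolute values of the roots of every monic polynomial of degree $n$ whose coefficients have absolute value at most $2^s$.*

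**Proof.** **(a)** Let $\varepsilon=2^{-n(s+n+5)}$, and choose $s'=\mathrm{poly}(n,s)$ with $n\,5^{n}2^{1-s'}\le\varepsilon/2$. Apply Theorem 3.1 with $s'$ in place of $s$. By Proposition 2.2 (a) we can compute $P_{I,k}\overline{Q_I}$ and $|Q_I|^2$ exactly, and both are at most $2^{poly}$ in absolute value. Proposition 2.1 (a) then yields numbers $Z_{I,k}$ that are within $2^{-s'}$ of $P_{I,k}/Q_I$ whenever $|Q_I|\ge1$.

With Lemma 2.1 (b) we compute exactly
$$e_I=\sum_{m=0}^{n-1}\Big|\,[z^m]\Big(\prod_k(z-Z_{I,k})-p(z)\Big)\Big|^2,\qquad\mu_I=(2-2e_I/\varepsilon^2)_+ .$$
If $\mu_I>0$, then all coefficients differ by less than $\varepsilon$, and the list is $2^{-s}$-correct by Fact 3.1.

For the index of Theorem 3.1 (b), the list is $2^{1-s'}$-correct and its entries have absolute value at most 4. Replace the linear factors of $p$ one at a time by the factors $z-Z_{I,k}$. The absolute changes of the coefficients sum to at most $n\,5^{n-1}2^{1-s'}\le\varepsilon/2$. Hence $e_I\le\varepsilon^2/4$ and $\mu_I\ge1$.

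**(b)** The polynomial $2^{-sn}p(2^sz)$ belongs to $\mathcal P_n$. After doubling $s$ we may therefore assume that $p\in\mathcal P_n$. Apply (a) with $s+2$. By Proposition 2.1 (c), compute the $k$-th smallest real part $r_{I,k}$ of list $I$ with error $2^{-s-2}$.

If each of several numbers moves by at most $\alpha$, then so does the $k$-th smallest. Thus $r_{I,k}$ is within $2^{-s-1}$ of the desired value whenever $\mu_I>0$. The same holds for the average $\sum_I\mu_Ir_{I,k}/\sum_I\mu_I$. Its denominator is at least 1, so we can divide with Proposition 2.1 (a). Absolute values are treated in the same way, with an approximate square root. □

**Proof of Theorem 1.1.** Apply Proposition 3.1 with $s+2$, and simulate each output by a $\Gamma$-circuit with error $2^{-s-2}\le\frac18$. A list of maximal simulated score has simulated score at least $\frac78$. Its true score is therefore positive, and the simulated list is $2^{-s}$-correct. Part (b) is immediate. □

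A continuous symmetric function of $n$ real numbers is a continuous function of their first $n$ moments. This observation underlies the Deep Sets architecture (Zaheer et al., 2017). We can now add that passing through the moments costs little.

**Corollary 3.1** *Let $\Gamma$ be equivalent to splines and fix $d$. Suppose that a symmetric function $f:[-1,1]^n\to\mathbb R$ is approximated with error $\alpha$ by a $\Gamma$-circuit of depth $d$ and complexity $s$. Then a $\Gamma$-circuit of constant depth and complexity $\mathrm{poly}(s)$, which receives only the moments $\frac1n\sum_jx_j^m$ for $1\le m\le n$, approximates $f(x)$ with error $\alpha+2^{-s}$.*

**Proof.** Replace the given circuit by an efficient spline circuit $C$. Compute the coefficients of $\prod_j(z-x_j)$ by Lemma 2.1 (b). Recover the sorted $x_j$ by Proposition 3.1 (b), clip them to $[-1,1]$ and feed them to $C$. Since $F_C$ has Lipschitz constant $2^{poly}$, polynomially many bits of the $x_j$ suffice. □

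### 3.3 Binary input

**Proof of Theorem 1.2.** Uniform $TC^0$ contains iterated sums, iterated products and division of integers, as well as iterated products of integer polynomials (Hesse et al., 2002). It is closed under composition and under polynomially many parallel applications. We store Gaussian rationals as unreduced fractions, and multiply them as polynomials in $\mathrm i$. Then iterated sums and products of Gaussian rationals, and of polynomials over them, are in uniform $TC^0$ too.

Degree one is a division. For $n\ge2$, substitute $2^Lz$ for $z$, where $2^L$ bounds the absolute values of the coefficients, and make the polynomial monic. This gives $p\in\mathcal P_n$, and we increase $s$ by $L+1$. Choose $\varepsilon$ and $s'$ as in Proposition 3.1 (a).

The circuit of Theorem 3.1 consists of a fixed number of stages. Each stage evaluates one of the explicit sums of powers or products displayed in section 2.2 or 3.1, for all values of finitely many polynomially bounded indices. Its constants are built from small integers, powers of two, factorials, and the coefficients of $H$ and of Lagrange polynomials. These are iterated products of explicit numbers or linear polynomials. Hence all $P_{I,k}$ and $Q_I$ can be computed exactly in uniform $TC^0$.

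For each $I$ with $Q_I\ne0$, form the list $(P_{I,k}/Q_I)_k$ and compute $e_I$ exactly. As shown above, some list has $e_I<\varepsilon^2$, and every such list is $2^{-s}$-correct. We take the first one, scale it back and round it to binary. □

**Corollary 3.2** *For an integer polynomial given by the list of all its coefficients, the following can be done in uniform $TC^0$: counting and isolating the real roots, and deciding whether all roots have negative real part.*

**Proof.** Distinct roots of an integer polynomial have distance at least $2^{-poly}$, by (Mahler, 1964) applied to the squarefree part. We use this for $p(z)p(-z)$. With each root $z$ of $p$, this polynomial also has the roots $\bar z$ and $-\bar z$. So the nonzero real parts, imaginary parts and differences of roots of $p$ are all at least $2^{-poly}$ in absolute value. Polynomially many bits of the roots therefore decide all the required equalities and signs. □

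## 4 Maxima and integrals

Along one variable, a constant-depth network is close to a rational function of polynomial degree. Its maximum is governed by the critical points and its integral by the poles. Section 3 finds both.

The first lemma is in essence known; compare Remark 3.1 of (DasGupta and Schnitger, 1993) and (Telgarsky, 2017). We need it with circuits for the numerator and the denominator.

**Lemma 4.1** *Let $C$ be an efficient spline circuit and let $\varepsilon=2^{-poly}$. There are real polynomials $P$ and $Q$, computed by an efficient power circuit, such that $Q\ge1$ and $|F_C-P/Q|\le\varepsilon$ on the input cube.*

**Proof.** Let $R=2^{poly}$ exceed the absolute values of all gate arguments by at least 1. On $[-R,R]$ each gate function has the form
$$h_1(v)+(v-b)_+\,h_2(v),$$
where $|b|\le R$ and $h_1,h_2$ are polynomials with coefficients at most $2^{poly}$ in absolute value. Lemma 3.1 with $\kappa=1$ gives
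$$|v\,\theta(Tv)-v_+|\le\max\{1/T,\;|v|\,2^{1-\lambda}\}\qquad\text{for real $v$ with }|Tv|<2^K .$$
We substitute this approximation, and round $b$ and the coefficients to rationals if necessary. So, for any $\varepsilon_0=2^{-poly}$, each gate function is within $\varepsilon_0$ of a quotient $A_1/A_2$ on $[-R,R]$. Here $A_1$ and $A_2$ have degree at most $D=poly$, their coefficients have polynomial logarithmic size, and $A_2\ge1$ on the real line.

Replace every gate in this way. Each layer of $C$ magnifies errors by at most $2^{poly}$. Hence a suitable $\varepsilon_0$ keeps all arguments in $[-R,R]$ and the final error below $\varepsilon$.

Now we clear denominators layer by layer. Suppose that the predecessors of a gate have values $P_j/Q_j$ with $Q_j\ge1$. Its argument is then $P_0/Q_0$ with $Q_0=\prod_jQ_j\ge1$, and its value is
$$\frac{Q_0^D\,A_1(P_0/Q_0)}{Q_0^D\,A_2(P_0/Q_0)} .$$
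The new denominator is at least 1. Numerator and denominator are polynomials in the $P_j$ and $Q_j$, and they have efficient power circuits by Lemma 2.1 (b). □

The second lemma is the standard quadrature rule on a geometrically refined mesh.

**Lemma 4.2** *For every $J\ge2$ there are $O(J^2)$ rational nodes $\tau_\nu\in[0,1]$ and rational weights $\beta_\nu$, of logarithmic size $\mathrm{poly}(J)$, with the following property. Let $g:[0,1]\to\mathbb R$ be continuous. Assume that, for each $\tau\in(0,1)$, $g$ extends holomorphically to the disc $|z-\tau|\le\frac12\min\{\tau,1-\tau\}$ with $|g|\le G$. Then*
$$\Big|\int_0^1g(\tau)\,d\tau-\sum_\nu\beta_\nu\,g(\tau_\nu)\Big|\le3G\,2^{-J}.$$

**Proof.** Omitting an interval of length $2^{-J}$ at each end costs at most $2G\,2^{-J}$. Cut each interval $[2^{-j-1},2^{-j}]$ with $1\le j<J$, and its mirror image at $\frac12$, into four equal parts. On a part of length $\ell$ all the discs have radius at least $2\ell$. Cauchy's estimate gives $|g^{(J)}|\le J!\,G\,(2\ell)^{-J}$ there. So interpolation at $J$ equidistant points of the part has error at most $G\,2^{-J}$. The rule integrates these interpolating polynomials. □

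**Proof of Theorem 1.3.** It suffices to eliminate one variable $y\in[-1,1]$ from an efficient spline circuit $C$, with error $O(\varepsilon)$ for any given $\varepsilon=2^{-poly}$. Indeed, we can repeat this step $k$ times, and each operation at most doubles a uniform error. A minimum reduces to a maximum by changing signs.

Take $P(x,y)$ and $Q(x,y)$ from Lemma 4.1. Their coefficients as polynomials in $y$ are computed efficiently from $x$ by Proposition 2.2, and are at most $2^{poly}$ in absolute value. Let $D=poly$ be an even number that exceeds the sum of their degrees in $y$.

We will use polynomials $W(y)$ of degree $D$ whose leading coefficient is a constant $2^{-poly}$ and whose other coefficients are computed efficiently from $x$. Let $b_1\le\dots\le b_D$ be the real parts of the roots of $W$, clipped to $[-1,1]$, and put $b_0=-1$ and $b_{D+1}=1$. We call these numbers the *breakpoints* of $W$. No root of $W$ has its real part in an interval $(b_l,b_{l+1})$. By Proposition 3.1 (b), an efficient spline circuit with input $x$ approximates the breakpoints by numbers in $[-1,1]$, with any prescribed error $2^{-poly}$.

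**(1)** *The maximum.* Let a prime denote differentiation in $y$, and take the breakpoints of
$$W=P'Q-PQ'+\varepsilon y^D .$$
We have $|(P/Q)'-W/Q^2|\le\varepsilon$ on $[-1,1]$, and $W$ keeps its sign on each interval $(b_l,b_{l+1})$. So on such an interval either $(P/Q)'\ge-\varepsilon$ throughout or $(P/Q)'\le\varepsilon$ throughout. In both cases $P/Q$ exceeds the larger of its two endpoint values by at most $2\varepsilon$. Therefore
$$0\le\max_yF_C(x,y)-\max_lF_C(x,b_l)\le4\varepsilon .$$
We evaluate $D+2$ copies of $C$ at the approximate breakpoints and apply Proposition 2.1 (b). Since $F_C$ has Lipschitz constant $2^{poly}$, the total error can be made $O(\varepsilon)$.

**(2)** *The integral.* Choose $\varepsilon'=2^{-poly}$ with $\varepsilon'|P|\le\varepsilon$ on the cube, and take the breakpoints of
$$W=Q+\varepsilon'y^D .$$
On $[-1,1]$ we have $W\ge1$, and $r=P/W$ satisfies $|r-F_C|\le2\varepsilon$.

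Let $y\in(b_l,b_{l+1})$ have distance $h$ from the nearer endpoint. Every root $\xi$ of $W$ satisfies $|y-\xi|\ge h$. For complex $z$ with $|z-y|\le h/2$ we thus have $|z-\xi|\ge|y-\xi|/2$, and so
$$|W(z)|\ge2^{-D}W(y)\ge2^{-D}.$$
Since $|z|\le2$, it follows that $|r(z)|\le G$, where $G=2^{poly}$ does not depend on $x$.

Hence Lemma 4.2 applies to $g(\tau)=r(b_l+\tau(b_{l+1}-b_l))$ whenever $b_l<b_{l+1}$. Choose $J=poly$ with $3G\,2^{-J}\le\varepsilon$. Then
$$\sum_{l=0}^D(b_{l+1}-b_l)\sum_\nu\beta_\nu\;r\big(b_l+\tau_\nu(b_{l+1}-b_l)\big)\tag{3}$$
is within $2\varepsilon$ of $\int_{-1}^1r\,dy$, and within $6\varepsilon$ of $\int_{-1}^1F_C\,dy$.

Because $W\ge1$ on $[-1,1]$, expression (3) has Lipschitz constant $2^{poly}$ as a function of $(b_1,\dots,b_D)\in[-1,1]^D$. So approximate breakpoints may be used in it. The values of $P$ and $W$ are computed exactly, and the divisions are approximated with Proposition 2.1 (a). The resulting spline circuit is efficient and has error $O(\varepsilon)$. □

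**Remark 4.1** The restrictions in Theorem 1.3 are needed unless $NP\subseteq P/\mathrm{poly}$. Circuits of polynomial complexity with spline and *sine* gates can be evaluated in polynomial time to polynomially many bits. Let $a_1,\dots,a_n\le2^n$ be an instance of PARTITION, and set $x_j=2^{-n}a_j$. The cosine product integral (Garey and Johnson, 1979)
$$\int_{-1}^1\prod_j\cos(\pi2^nx_jy)\,dy$$
equals $2^{1-n}$ times the number of choices of signs with $\sum_j\pm a_j=0$. Its integrand can be approximated in constant depth if *sine* gates are added. It can also be approximated in depth $O(n)$ by spline gates alone, through repeated doubling of the angle. So in either setting, circuits of polynomial complexity for the integral would decide PARTITION.

For unbounded $k$, consider the maximum of $-(\sum_jx_jy_j)^2-\sum_j(1-y_j^2)$ over $y\in[-1,1]^n$. It is 0 if a partition exists, and at most $-2^{-4n}$ otherwise.

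## 5 Conclusions and Open Problems

The gate functions equivalent to splines can approximate much more than explicit formulas. In constant depth and polynomial complexity they find the roots of polynomials of any degree. Their constant-depth circuits are closed under maxima and integrals over a fixed number of variables. Both results rest on the fact that the binary threshold is close to a rational function, so that it can be applied to numbers known only through their symmetric functions.

We have made no attempt to optimize. The constant depth and the exponents are large, and the weights have polynomially many bits, so the circuits are not proposed as numerical algorithms. We leave the following questions open.

- What is the least depth at which sigmoidal circuits of polynomial complexity approximate the largest root of a polynomial with only real roots?
- Can constant depth be combined with a size close to the cost of the best sequential root finders?
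- For fixed depth, can $k$ variables be eliminated with complexity $s^{O(k)}$ and at a depth independent of $k$?
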